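\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eSK}{\varepsilon_{\rm SK}}
\newcommand{\Err}{\mathrm{Err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Bi-stochastically normalized graph Laplacian:\\
sharp dependence on noise and minimal assumptions on the density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cheng and Landa proved that the bi-stochastically normalized graph Laplacian of $n$ samples from a $d$-dimensional manifold converges to the weighted manifold Laplacian. At bandwidth $\epsilon$, their 2-norm error bound is $\epsilon+(n\epsilon^{d/2+1})^{-1/2}$, plus $m^{-1/2}\epsilon^{-3/2}$ under outlier noise in $\R^m$, all up to log factors. For the same graph Laplacian, we reduce the noise term to $m^{-1/2}\epsilon^{-1}$, remove the log factors in mean square, and show that none of the three terms can be improved. Every sample may be noisy, the scaling factor needs no constraint, and the bound holds in $\infty$-norm at the cost of $\sqrt{\log n}$. For Gaussian noise the result extends to noise levels at which the entries of the affinity matrix no longer converge. For clean data we determine exactly which densities allow convergence: those with finite Fisher information. The density may vanish, be unbounded or be discontinuous, and the rate $n^{-1/(d/2+3)}$ needs only three Sobolev derivatives of its square root and a moment condition.
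\end{abstract}

\section{Introduction}

A graph Laplacian built from a kernel affinity matrix is the common ingredient of Laplacian Eigenmap \cite{BN}, Diffusion Map \cite{CoL} and many related methods. The matrix is normalized before use. In the bi-stochastic normalization, rows and columns are multiplied by one positive vector, chosen so that all row sums equal one. This choice is attractive for high-dimensional data, because the leading effect of noise on a Gaussian kernel is itself a scaling of rows and columns \cite{LCK}.

The point-wise convergence of this Laplacian on a general manifold was established by Cheng and Landa \cite[Theorems 4.2 and 5.8]{CL}. For a $C^4$ test function they bound the normalized 2-norm of the error, with high probability, by
\begin{equation}\label{eq:CL}
O\left(\epsilon+\sqrt{\frac{\log n\,\log(1/\epsilon)}{n\epsilon^{d/2+1}}}
+\frac{\varepsilon_z\sqrt{\log(1/\epsilon)}}{\epsilon^{3/2}}\right).
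\end{equation}
Here $\varepsilon_z=o(\epsilon)$ bounds the cross terms that noise adds to the squared distances. It is about $m^{-1/2}$ for Gaussian noise of unit length in $\R^m$. The theorems assume that the density is $C^6$ and bounded below, that a fixed fraction of the samples is free of noise, and that the scaling factor obeys an imposed lower bound.

The discussion in \cite{CL} asks whether the last two assumptions can be dropped, whether the bound holds in $\infty$-norm, and whether the noise term is tight. We answer these questions, and we also find the weakest possible assumption on the density. The contributions are as follows.

\begin{itemize}
\item[-] For centered noise we improve the noise term by a power of $\epsilon$. The entry-wise errors of the kernel average out along each row, and we show that the implicit, data-dependent scaling preserves this averaging.
\item[-] For clean data we prove that finite Fisher information is necessary and sufficient for convergence, and we give rates without log factors and without a lower bound on the density.
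\item[-] We prove matching lower bounds for the bias, variance and noise terms.
\end{itemize}

Section \ref{sec:prelim} fixes the setting and Section \ref{sec:scaling} studies the scaling problem. Sections \ref{sec:clean} and \ref{sec:noise} treat clean and noisy data. Lower bounds are in Section \ref{sec:lower}, open questions in Section \ref{sec:discuss}, and all proofs in Section \ref{sec:proofs}.

\subsection{Main results}

In this summary the row sums are within $\epsilon^{3/2}$ of one, which includes exact scaling. Errors are in root mean square.

\begin{itemize}
\item For clean data with density $p$, let $\epsilon\to0$ and $n\epsilon^{d/2+1}\to\infty$. The error tends to zero whenever $\sqrt p\in H^1$ (Theorem \ref{thm:clean}). For every other density, the graph Laplacian of the coordinate functions diverges (Theorem \ref{thm:necessary}). If $\sqrt p\in H^3$ and $\nabla\log p$ has six moments, the error is
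\[
O\big(\epsilon+(n\epsilon^{d/2+1})^{-1/2}\big).
\]

\item Let $p$ be $C^3$ and positive, and let the noise be centered, sub-Gaussian, of length $O(1)$ and arbitrarily heteroskedastic. Theorem \ref{thm:noise} gives the error
\begin{equation}\label{eq:ours}
O\big(\epsilon+(n\epsilon^{d/2+1})^{-1/2}+m^{-1/2}\epsilon^{-1}\big)
\end{equation}
throughout the range in which \eqref{eq:CL} tends to zero. After optimizing $\epsilon$ this is $n^{-1/(d/2+3)}+m^{-1/4}$, where \eqref{eq:CL} has $m^{-1/5}$. For Gaussian noise whose level has a Lipschitz law, and $\epsilon\le1/\log n$, the bound \eqref{eq:ours} holds as soon as $m\epsilon^2$ exceeds a constant.

\item On the flat torus each of the three terms of \eqref{eq:ours} is attained (Theorem \ref{thm:lower}). In particular, the exponent $1/(d/2+3)$ cannot be improved for exact scaling, however smooth the density is.
\end{itemize}

\subsection{Notations}\label{sec:notation}

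We write $\R_+=(0,\infty)$, $D_u$ for the diagonal matrix with diagonal $u$, and $\odot$ for the entry-wise product. The graph Laplacian of a symmetric matrix $A$ is $L(A)=D_{A\one}-A$. For $u\in\R^n$ let $\|u\|_n=(n^{-1}\sum_iu_i^2)^{1/2}$. The Euclidean norm is $|\cdot|$, the norm of $L^2(\calM,dV)$ is $\|\cdot\|_2$, and $H^k$ is the Sobolev space on $\calM$. We set
\[
\rho_Xf=(f(x_i))_{i\le n},\quad \mu_n=\frac1n\sum_i\delta_{x_i},\quad N=n\epsilon^{d/2},\quad
R(x,y)=\frac{|x-y|}{\sqrt\epsilon},\quad R_{ij}=R(x_i,x_j).
\]
The positive constants $c,C,\epsilon_0$ and those in $O(\cdot)$ depend only on the manifold, the density and the test function. They may change from line to line, and we always take $\epsilon\le\epsilon_0$.

\subsection{Related works}

\paragraph{Convergence of graph Laplacian.}
For traditional normalizations and smooth positive densities, the point-wise rate is $n^{-1/(d/2+3)}$ up to log factors \cite{Singer,CW}. For the bi-stochastic normalization, Marshall and Coifman \cite{MC} studied the integral operator. Wormell and Reich \cite{WR} obtained uniform and spectral estimates on the flat torus, with a slower induced point-wise rate. The closest work is \cite{CL}. From it we take the notion of approximate scaling, the population factor with its first-order correction, and the use of positive definiteness to compare scaling factors.

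\paragraph{Noise-robustness of graph Laplacian.}
El Karoui and Wu \cite{EW} proposed removing the diagonal of the kernel matrix. Landa, Coifman and Kluger \cite{LCK} observed that bi-stochastic scaling cancels heteroskedastic noise magnitudes. Landa and Cheng \cite{LC} introduced the sub-Gaussian model used here and proved entry-wise bounds, with constants whose dependence on $\epsilon$ is not specified. To our knowledge, \eqref{eq:CL} is the best published bound for the Laplacian that is explicit in $\epsilon$.

\paragraph{Entropic self-transport.}
Symmetric scaling of a Gaussian kernel is the entropic transport of a measure to itself. Convergence of the population generator is studied in \cite{AHMP,MP} under regularity and curvature conditions; see also the recent preprints \cite{metric,higher}. On Euclidean domains, Mordant \cite{Mordant} proves limit theorems at the scale $(n\epsilon^{d/2+1})^{-1/2}$ for the resulting estimator of $\nabla\log p$. He assumes a positive $C^4$ density and a uniform $C^4$ bound on the population scaling factors. Other estimators of $\nabla\log p$ avoid a lower bound on $p$ by explicit truncation \cite{WWY,ZYLL}. The idea of measuring self-transport in the kernel norm comes from Feydy et al.\ \cite{Feydy} and Lavenant et al.\ \cite{Lavenant}.

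\section{Preliminaries}\label{sec:prelim}

\subsection{Manifold data and manifold operator}

\begin{assumption}[A1]
$\calM$ is a fixed smooth, closed, connected $d$-dimensional submanifold of $\R^{m_0}$. We regard $\R^{m_0}$ as a subspace of $\R^m$, where $m$ may grow with $n$.
\end{assumption}

The samples $x_1,\dots,x_n$ are i.i.d.\ with density $p$ relative to the volume $dV$. Put $\psi=\sqrt p$, and on $\{p>0\}$ define
\[
\nabla\log p=2\nabla\psi/\psi,\qquad \Delta_pf=\Delta f+\nabla\log p\cdot\nabla f .
\]
The test function $f\in C^4(\calM)$ is fixed throughout. We use the following conditions on $p$.

\begin{assumption}[A2]
For $k\in\{1,2,3\}$, condition {\rm(A2-$k$)} means that $\psi\in H^k$ and $\int|\nabla\log p|^{2k}p\,dV<\infty$. Condition {\rm(A2$^+$)} means that $p\in C^3(\calM)$ and $p>0$.
\end{assumption}

Condition (A2-1) says exactly that the Fisher information is finite. The assumption of \cite{CL} implies (A2$^+$), which implies (A2-3). For smooth $\chi$, a density proportional to $\max(\chi,0)^{2k}$ satisfies (A2-$k$), so the support may have holes or several components.

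\subsection{Affinity matrix and graph Laplacian}

Let $K_c(x,y)=(4\pi\epsilon)^{-d/2}e^{-cR(x,y)^2}$ and $K=K_{1/4}$. The affinity matrix is $W_{ij}=K(x_i,x_j)/n$.

\begin{definition}[\cite{CL}]
A vector $\hat\eta\in\R_+^n$ is an $\eSK$-approximate scaling factor of a symmetric non-negative matrix $A$ if $\|D_{\hat\eta}AD_{\hat\eta}\one-\one\|_\infty\le\eSK$.
\end{definition}

Given any measurable choice of such a factor for the affinity matrix in use, let $\hat W$ be the scaled matrix and $\hat L=L(\hat W)$. The errors are
\[
\Err_2=\big\|\epsilon^{-1}\hat L\rho_Xf+\rho_X\Delta_pf\big\|_n,\qquad
\Err_\infty=\big\|\epsilon^{-1}\hat L\rho_Xf+\rho_X\Delta_pf\big\|_\infty .
\]

\subsection{Kernel norm}

Kernels act on finite signed measures $\gamma$ on $\calM$ by $K\gamma(x)=\int K(x,y)\gamma(dy)$, and a function $\chi$ is identified with $\chi\,dV$. Since $K$ is positive definite, $\|\gamma\|_K^2=\iint K\,d\gamma\,d\gamma$ defines a Hilbert norm. We also use the kernels
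\[
T(x,y)=K(x,y)\frac{f(y)-f(x)}{\epsilon},\qquad
K^\alpha(x,y)=K(x,y)\Big(\frac{y-x}{\sqrt\epsilon}\Big)^\alpha ,
\]
where $\alpha$ is a multi-index in $m_0$ variables.

Call a positive measure $\nu$ on $\calM$ \emph{spread} if $\nu(B)\le C\epsilon^{d/2}$ for every Euclidean ball $B$ of radius $\sqrt\epsilon$. The volume $dV$ is spread. Covering by such balls shows that a spread measure has $\nu(\calM)\le C$ and
\begin{equation}\label{eq:sum}
\sup_{x\in\R^{m_0}}\int e^{-tR(x,y)}\nu(dy)\le C_t\,\epsilon^{d/2}\qquad(t>0).
\end{equation}

\begin{lemma}\label{lem:spread}
Let $\nu,\nu'$ be spread. For fixed $c>0$ and $\alpha$,
\[
\text{\rm(i)}\ \ \|K_c(\chi\nu')\|_{L^2(\nu)}\le C\|\chi\|_{L^2(\nu')},\qquad
\text{\rm(ii)}\ \ \|K^\alpha\gamma\|_{L^2(\nu)}\le C\|\gamma\|_K .
\]
\end{lemma}

\section{Approximate matrix scaling without constraint}\label{sec:scaling}

We construct a population scaling factor and then compare an arbitrary approximate factor with it in two ways.

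\subsection{Population scaling factor}

Under (A2-$k$), let $\vartheta_\epsilon=\epsilon^{(k-1)/2}$ for $k=2,3$. For $k=1$, $\vartheta_\epsilon\ge\epsilon$ denotes a quantity that depends on $(\calM,p,f)$ and tends to zero with $\epsilon$; it is defined in the proof of the next lemma.

\begin{lemma}[Population factor]\label{lem:pop}
Under {\rm(A1)} and {\rm(A2-$k$)} there is a function $v$ with $\psi/2\le v\le3\psi/2$ such that the following hold, with $w=v/p$ on $\{p>0\}$.
\begin{itemize}
\item[\rm(i)] $\|1-wKv\|_{L^2(p)}\le C\sqrt\epsilon\,\vartheta_\epsilon$.
\item[\rm(ii)] There is a function $b$ with $|b|\le C\epsilon^{-1/2}$ such that $\|b-\Delta_pf\|_{L^2(p)}\le C\vartheta_\epsilon$, and $\|Tv-bKv\|_{L^2(\nu)}\le C\vartheta_\epsilon$ for every spread $\nu$.
\item[\rm(iii)] If {\rm(A2$^+$)} holds and $k=3$, then uniformly on $\calM$,
\[
w=p^{-1/2}+O(\epsilon),\qquad wKv=1+O(\epsilon^{3/2}),\qquad wTv=\Delta_pf+O(\epsilon).
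\]
\end{itemize}
\end{lemma}

\subsection{Comparison in the kernel norm}

Where $p$ is small the scaling factor is large, so the two-sided bounds used in \cite{CL} are not available. The following deterministic lemma replaces them. Part (i) is similar in spirit to a level-set estimate for the population factor in \cite[Lemma A.3]{LC}.

\begin{lemma}\label{lem:energy}
Let $\hat\eta\in\R_+^n$ and $s=D_{\hat\eta}WD_{\hat\eta}\one$, and define the measures
\[
\hat v=\frac1n\sum_i\hat\eta_i\delta_{x_i},\qquad \hat\nu=\frac1n\sum_i\hat\eta_i^2\delta_{x_i}.
\]
\begin{itemize}
\item[\rm(i)] If $\|s\|_\infty\le2$, then $\hat\nu$ is spread.
\item[\rm(ii)] For non-negative functions $v\in L^1$ and $w$,
\[
\|\hat v-v\|_K\le\|w\mu_n-v\|_K+\|s-\one\|_n+\|\rho_X(1-wKv)\|_n .
\]
\end{itemize}
\end{lemma}

\subsection{Entry-wise comparison}

The second comparison applies to perturbations of $W$. The perturbation has to be small only on average along each row.

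\begin{lemma}\label{lem:stable}
Let $n\ge3$, let $\mu_n$ be spread, and let $\bar W=D_wWD_w$ for a vector $w\in\R_+^n$ with $\|w\|_\infty\le C$. Let $A$ be symmetric, non-negative, and positive off the diagonal. Put
\[
\bar e=A\one-\one,\qquad U_i=\sum_j|A_{ij}-\bar W_{ij}|\,e^{R_{ij}} .
\]
There is $c_0>0$ with the following property. If $\|U\|_\infty$, $\|\bar e\|_\infty$ and $\eSK$ are at most $c_0$, then every $\eSK$-approximate scaling factor $\one+u$ of $A$ satisfies
\[
\|u\|_*+\epsilon^{-1/2}\big\|\big(L(D_{\one+u}AD_{\one+u})-L(A)\big)\rho_Xf\big\|_*\le C(\eSK+\|\bar e\|_*),
\]
where $\|\cdot\|_*$ is either $\|\cdot\|_n$ or $\|\cdot\|_\infty$.
\end{lemma}

\section{Convergence of graph Laplacian}\label{sec:clean}

In this section $\hat\eta$ is any $\eSK$-approximate scaling factor of $W$.

\subsection{General densities}

\begin{theorem}\label{thm:clean}
Assume {\rm(A1)} and {\rm(A2-$k$)} for some $k\in\{1,2,3\}$. For all $n\ge1$, $\epsilon\le\epsilon_0$ and $\eSK\le1$,
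\[
(\E\,\Err_2^2)^{1/2}\le C\left(\vartheta_\epsilon+\frac1{\sqrt{n\epsilon^{d/2+1}}}+\frac{\eSK}{\sqrt\epsilon}\right).
\]
\end{theorem}

With $\eSK\le\epsilon^{3/2}$ and $\epsilon=n^{-2/(d+2k)}$, the rate is $n^{-1/(d+4)}$ for $k=2$ and $n^{-1/(d/2+3)}$ for $k=3$. For $k=1$ the theorem gives consistency. That hypothesis cannot be weakened.

\begin{theorem}\label{thm:necessary}
Assume {\rm(A1)}, and let $p$ be any probability density with $\sqrt p\notin H^1$. Let $\iota_1,\dots,\iota_{m_0}$ be the coordinate functions on $\calM$. If $\epsilon\to0$, $n\epsilon^{d/2}\to\infty$ and $\eSK\to0$, then
\[
\sum_{l=1}^{m_0}\|\epsilon^{-1}\hat L\rho_X\iota_l\|_n^2\to\infty\quad\text{in probability.}
\]
\end{theorem}

\subsection{Positive densities}

The remaining results use the regime
\begin{equation}\label{eq:regime}
\epsilon\le\epsilon_0,\qquad n\epsilon^{d/2+1}\ge1,\qquad \eSK\le c .
\end{equation}
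It implies $N\ge n^{2/(d+2)}$, and it makes $n$ as large as we wish if $\epsilon_0$ is small.

\begin{proposition}\label{prop:sup}
Assume {\rm(A1)}, {\rm(A2$^+$)} and \eqref{eq:regime}. With probability at least $1-n^{-9}$,
\begin{equation}\label{eq:sup}
\Err_\infty\le C\left(\epsilon+\sqrt{\frac{\log n}{n\epsilon^{d/2+1}}}+\frac{\eSK}{\sqrt\epsilon}\right).
\end{equation}
\end{proposition}

With the tolerance $\eSK=O(\epsilon^2+\sqrt{\log n/N})$ used in \cite{CL}, this contains \cite[Theorem 4.2]{CL}.

\section{On data with high-dimensional noise}\label{sec:noise}

\subsection{Kernel matrix on noisy data}

We now observe $y_i=x_i+\xi_i\in\R^m$. Let $W^y_{ij}=K(y_i,y_j)/n$ for $i\ne j$ and $W^y_{ii}=0$, and let $\hat\eta$ be any $\eSK$-approximate scaling factor of $W^y$. In the errors, $f$ and $\Delta_pf$ are still evaluated at the clean points. As in \cite{LCK,CL}, for $i\neq j$,
\begin{equation}\label{eq:factor}
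W^y_{ij}=\rho_i\rho_jW_{ij}e^{h_{ij}},\qquad \rho_i=e^{-|\xi_i|^2/(4\epsilon)},\qquad
h_{ij}=\frac{\xi_i\cdot\xi_j-(x_i-x_j)\cdot(\xi_i-\xi_j)}{2\epsilon}.
\end{equation}
The quantity $\varepsilon_z$ in \eqref{eq:CL} is a bound on $4\epsilon\max_{i\ne j}|h_{ij}|$. If nothing else is known about the noise, we have the following statement. It contains \cite[Theorem 5.8]{CL} and needs no noise-free samples.

\begin{proposition}\label{prop:worst}
Assume {\rm(A1)}, {\rm(A2$^+$)} and \eqref{eq:regime}. With probability at least $1-n^{-9}$ over the clean samples, \eqref{eq:sup} holds with the additional term $C\varepsilon_z\epsilon^{-3/2}$ for all noise vectors such that $4\epsilon\max_{i\ne j}|h_{ij}|\le\varepsilon_z\le c\epsilon$.
\end{proposition}

\subsection{Robustness to centered noise}

The next assumption has a noise size $\sigma\ge1$ and a roughness parameter $\ell\in[0,\epsilon^{-1/2}]$. Both may depend on $n$.

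\begin{assumption}[A3]
One of the following holds.
\begin{itemize}
\item[\rm(a)] (Sub-Gaussian noise.) The pairs $(x_i,\xi_i)$ are i.i.d., $\E[e^{u\cdot\xi_i}\mid x_i]\le e^{\sigma^2|u|^2/(2m)}$ for all $u\in\R^m$, and $\ell=\epsilon^{-1/2}$.
\item[\rm(b)] (Gaussian noise of random level.) The triples $(x_i,\tau_i,\xi_i)$ are i.i.d., $\tau_i\in[0,1]$, and $\xi_i\sim\mathcal N(0,\tau_i\sigma^2I_m/m)$ given $(x_i,\tau_i)$. The law $Q_x$ of $\tau_i$ given $x_i=x$ satisfies $\mathcal W_1(Q_x,Q_{x'})\le\ell|x-x'|$, where $\mathcal W_1$ is the Wasserstein-1 distance.
\end{itemize}
\end{assumption}

The model of \cite[Remark 7]{CL} always satisfies (a). It satisfies (b) with $\ell=O(1)$ when its outlier probability and noise amplitude are Lipschitz functions of the position, and with $\ell=0$ when they are constant. Set
\[
\kappa_1=\frac{\sigma}{\epsilon\sqrt m},\qquad \kappa_2=\frac{\sigma^2}{\epsilon\sqrt m}.
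\]

\begin{theorem}\label{thm:noise}
Assume {\rm(A1)}, {\rm(A2$^+$)}, {\rm(A3)}, \eqref{eq:regime}, and
\begin{equation}\label{eq:small}
\kappa:=\kappa_2+\kappa_1\sqrt{\epsilon\log n}\le c .
\end{equation}
Then
\[
(\E\,\Err_2^2)^{1/2}\le C\left(\epsilon+\frac1{\sqrt{n\epsilon^{d/2+1}}}+\kappa_1+\ell\kappa_2^2+\frac{\eSK}{\sqrt\epsilon}\right),
\]
and with probability at least $1-n^{-9}$,
\[
\Err_\infty\le C\left(\epsilon+\sqrt{\frac{\log n}{n\epsilon^{d/2+1}}}+\kappa_1\sqrt{\log n}+\ell\kappa_2^2+\frac{\eSK}{\sqrt\epsilon}\right).
\]
The constants do not depend on $m$, $\sigma$, $\ell$ or the law of the noise.
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:CL}]
Up to log factors, the noise term in \eqref{eq:CL} is $\kappa_2\epsilon^{-1/2}$. Let $\sigma=O(1)$. That term then vanishes only if $m\epsilon^3\to\infty$, and in this range $\ell\kappa_2^2=o(\kappa_1)$, which gives \eqref{eq:ours}. The dimension needed for a noise error $O(\epsilon)$ drops from $\epsilon^{-5}$ to $\epsilon^{-4}$. In case (b) with $\ell=O(1)$ and $\epsilon\le1/\log n$, the noise error in 2-norm vanishes as soon as $m\epsilon^2\to\infty$.
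\end{remark}

\begin{remark}[Convergence without convergence of the entries]
Take case (b) with $\ell=0$, and let $\sigma\to\infty$ with $\kappa_2$ equal to a small constant. For two noisy samples, $h_{ij}$ then has fluctuations of constant order, which no diagonal scaling removes. The hypothesis $\varepsilon_z=o(\epsilon)$ fails, yet the noise term $\kappa_1=\kappa_2/\sigma$ tends to zero.
\end{remark}

\begin{remark}[The constraint is redundant]
In Propositions \ref{prop:sup} and \ref{prop:worst} and Theorem \ref{thm:noise}, the proofs show that on the good event every approximate factor satisfies $\min_i\hat\eta_i\ge\frac12(\max p)^{-1/2}$, once $c$ and $\epsilon_0$ are small. This is the lower bound imposed in \cite{CL}.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\calM=(S^1)^d\subset\R^{2d}$, let $p$ be uniform, and let $f=\cos\theta$, where $\theta$ is the first angle.
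\begin{itemize}
\item[\rm(i)] For clean data in the regime \eqref{eq:regime}, the exact scaling of $W$ satisfies
\[
(\E\,\Err_2^2)^{1/2}\ge c\big(\epsilon+(n\epsilon^{d/2+1})^{-1/2}\big).
\]
\item[\rm(ii)] Let the $\xi_i$ be i.i.d.\ $\mathcal N(0,\sigma^2I_m/m)$ and independent of the clean data, with $m\ge\sigma^2$. If $\epsilon\le1/4$ and $\eSK\le1/2$, every approximate scaling factor of $W^y$ computed from $y_1,\dots,y_n$ satisfies
\[
(\E\,\Err_2^2)^{1/2}\ge c\,\kappa_1 .
\]
\end{itemize}
\end{theorem}

The noise in (ii) has $\ell=0$, so the bound matches Theorem \ref{thm:noise} in $\sigma$, $m$ and $\epsilon$. It also shows that the condition $m\epsilon^2\to\infty$ cannot be relaxed.

\section{Discussion}\label{sec:discuss}

Some questions remain open. The noise results assume a positive density, and we have not extended them to the densities of Theorem \ref{thm:clean}. We have no lower bound for the term $\ell\kappa_2^2$, which matters only for rough or very strong heteroskedastic noise. The lower bounds concern this graph Laplacian and do not exclude faster rates for other estimators, such as those that first denoise the data. Finally, our theorems apply to the output of any scaling algorithm and say nothing about its number of iterations.

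\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Sections \ref{sec:prelim} and \ref{sec:scaling}}

\subsubsection{Proof of Lemma \ref{lem:spread}}

Part (i) is Schur's test together with \eqref{eq:sum}.

For (ii), dilate $\R^{m_0}$ by $\epsilon^{-1/2}$ and let $\tilde\gamma,\tilde\nu$ be the images of $\gamma,\nu$. Let $G(z)=e^{-|z|^2/2}$, so that $G*G=\pi^{m_0/2}e^{-|z|^2/4}$. Then $\|\gamma\|_K^2$ is a constant times $\epsilon^{-d/2}\|G*\tilde\gamma\|^2_{L^2(\R^{m_0})}$. The function $z^\alpha e^{-|z|^2/4}$ is a linear combination of derivatives of $G*G$. Hence it equals $J*G$, where $J$ is a polynomial times $G$. By Cauchy--Schwarz,
\[
|K^\alpha\gamma(\sqrt\epsilon z)|^2\le C\epsilon^{-d}\int|J(z-z')|\,|G*\tilde\gamma(z')|^2dz' .
\]
Integrate against $\tilde\nu(dz)$ and use $\int|J(z-z')|\tilde\nu(dz)\le C\epsilon^{d/2}$, which follows from \eqref{eq:sum}. \qed

\subsubsection{Proof of Lemma \ref{lem:pop}}

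We need two auxiliary estimates. The first is a Sobolev version of the expansion in \cite[Lemma 8]{CoL}.

\begin{lemma}\label{lem:expand}
There is a smooth function $\omega$ on $\calM$ such that
\begin{align*}
\|K\chi-\chi\|_2&\le C\epsilon^{k/2}\|\chi\|_{H^k}\qquad(k=1,2),\\
\|K\chi-\chi-\epsilon(\Delta+\omega)\chi\|_2&\le C\epsilon^{3/2}\|\chi\|_{H^3},\\
\|T\chi-\chi\Delta f-2\nabla\chi\cdot\nabla f\|_2&\le C\epsilon^{(k-1)/2}\|\chi\|_{H^k}\qquad(k=1,2,3).
\end{align*}
The same bounds hold with the norms of $L^\infty$ and $C^k$.
\end{lemma}

\begin{proof}
By density we may take $\chi$ smooth. Points $y$ outside a fixed small geodesic ball around $x$ contribute an exponentially small multiple of $\|\chi\|_2$. Inside the ball we use normal coordinates $u$. There $|x-\exp_xu|^2$ equals $|u|^2$ plus a quartic form plus $O(|u|^5)$, and the volume density equals $1$ plus a quadratic form plus $O(|u|^3)$. With $y=\exp_x(\sqrt\epsilon z)$ this gives
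\begin{equation}\label{eq:normal}
K(x,y)\,dV(y)=\Big[(4\pi)^{-d/2}e^{-|z|^2/4}\big(1+\epsilon q_x(z)\big)+O\big(\epsilon^{3/2}e^{-|z|^2/8}\big)\Big]dz ,
\end{equation}
where $q_x$ is an even polynomial depending smoothly on $x$. Let $\omega(x)$ be its Gaussian mean.

Replace $\chi(y)$ by its Taylor polynomial of degree $k-1$, and expand $f(y)$ to degree three with error $O(\epsilon^2|z|^4)$. Terms that are odd in $z$ integrate to zero. With $J=\sum_{l<k}|\nabla^l\chi(x)|$, the Taylor polynomial therefore contributes
\[
\chi+\epsilon\omega\chi+\epsilon\,1_{\{k=3\}}\Delta\chi+O(\epsilon^{3/2}J)
\quad\text{and}\quad
\chi\Delta f+2\cdot1_{\{k\ge2\}}\nabla\chi\cdot\nabla f+O(\epsilon J)
\]
to $K\chi(x)$ and $T\chi(x)$ respectively. The Taylor remainder contributes at most $C\epsilon^{k/2}I(x)$ and $C\epsilon^{(k-1)/2}I(x)$, where
\[
I(x)=\int_0^1\!\int_{T_x\calM}e^{-|z|^2/16}\,|\nabla^k\chi|\big(\exp_x(t\sqrt\epsilon z)\big)\,dz\,dt .
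\]
The geodesic flow preserves $|z|$ and the Liouville measure $dz\,dV(x)$. Hence Cauchy--Schwarz gives $\|I\|_2\le C\|\nabla^k\chi\|_2$. The corresponding bound in $L^\infty$ is immediate.
\end{proof}

The second estimate takes the place of a lower bound on $p$. Define
\[
\Gamma=|\nabla\psi|\cdot1\{|\nabla\psi|>\psi/\sqrt\epsilon\}.
\]

\begin{lemma}\label{lem:hardy}
If $\psi\in H^1$ and $\psi/2\le v\le3\psi/2$, then at every point of $\calM$,
\[
|Tv|\le C_1\epsilon^{-1/2}Kv+CK_{1/8}\Gamma+C\epsilon .
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $Y(y)$ be the projection of $y-x$ onto $T_y\calM$. Then $\nabla_yK=-KY/(2\epsilon)$, $|\operatorname{div}Y|\le C$ and $|Y|\le\sqrt\epsilon R$. Integrating by parts in $y$ and using $|\nabla\psi|\le\psi/\sqrt\epsilon+\Gamma$, we get
\[
\int K\frac{|Y|^2}{2\epsilon}\psi=\int K\operatorname{div}(\psi Y)\le\int K\big(C\psi+R\psi+\sqrt\epsilon R\Gamma\big).
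\]
On a fixed neighborhood of $x$ we have $|Y|\ge|x-y|/2$, and outside it $KR^2$ is exponentially small. Thus
\[
\int KR^2\psi\le C\int K(1+R)\psi+C\sqrt\epsilon\,K_{1/8}\Gamma+C\epsilon^2 .
\]
Since $CR\le(R^2+C^2)/2$, the term with $R$ can be absorbed on the left. The claim follows from $|Tv|\le C\epsilon^{-1/2}\int K(1+R^2)\psi$ and $K\psi\le2Kv$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pop}]
The weak derivatives of $\psi$ of order at most $k$ vanish a.e.\ on $\{\psi=0\}$. On that set we define $F:=\Delta_pf$ and all quotients by $\psi$ to be zero. Then $\psi F=\psi\Delta f+2\nabla\psi\cdot\nabla f$ a.e. We claim that there is $\delta$ with $|\delta|\le\psi/2$ such that $v=\psi+\delta$ and $\zeta=Kv-(\psi-\delta)$ satisfy
\begin{equation}\label{eq:claim}
\epsilon^{-1/2}\big(\|\zeta\|_2+\|\delta^2/\psi\|_2\big)+\|Tv-\psi F\|_2+\|\delta F\|_2+\|\Gamma\|_2\le C\vartheta_\epsilon .
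\end{equation}

\smallskip\noindent\underline{Proof of \eqref{eq:claim} for $k=1,2$.}
Take $\delta=0$. For every $k$ we have $\Gamma\le|\nabla\psi|(\sqrt\epsilon|\nabla\psi|/\psi)^{k-1}$, so $\|\Gamma\|_2\le C\epsilon^{(k-1)/2}$. Together with Lemma \ref{lem:expand}, this settles $k=2$.

For $k=1$, define $\vartheta_\epsilon$ to be $\epsilon$ plus the left side of \eqref{eq:claim}. Dominated convergence gives $\|\Gamma\|_2\to0$. The two other non-zero terms are the norms of linear operators applied to $\psi$. By Lemma \ref{lem:expand}, these operators are uniformly bounded from $H^1$ to $L^2$ and tend to zero on the dense subspace $H^2$. Hence $\vartheta_\epsilon\to0$.

\smallskip\noindent\underline{Proof of \eqref{eq:claim} for $k=3$.}
We first show that $\int|\Delta\psi|^3/\psi<\infty$, by an integration by parts of the type used in \cite{LV}. For $t>0$ put $\psi_t=\psi+t$, $q=\min(|\Delta\psi|,1/t)$ and $I_t=\int q^3/\psi_t$. Let $J=\int|\nabla\psi|^6/\psi^4$, which is finite by (A2-3). The function $\operatorname{sign}(\Delta\psi)q^2/\psi_t$ belongs to $H^1$. Testing $\Delta\psi$ against it and applying H\"older's inequality gives
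\[
I_t\le2\int\frac{|\nabla\psi|\,q\,|\nabla\Delta\psi|}{\psi_t}+\int\frac{|\nabla\psi|^2q^2}{\psi_t^2}
\le2J^{1/6}I_t^{1/3}\|\nabla\Delta\psi\|_2+J^{1/3}I_t^{2/3}.
\]
So $I_t$ is bounded, and we let $t\downarrow0$.

Let $\delta_0=-\frac\epsilon2(\Delta+\omega)\psi$, which is the correction used in \cite{CL}. Then $\|\delta_0\|_{H^1}\le C\epsilon$ and $\int|\delta_0|^3/\psi\le C\epsilon^3$. Let $\delta$ be $\delta_0$ truncated to $[-\psi/2,\psi/2]$. Both $|\delta-\delta_0|$ and $\delta^2/\psi$ are at most $2|\delta_0|^{3/2}\psi^{-1/2}$, so their $L^2$ norms are $O(\epsilon^{3/2})$. Next,
\[
\zeta=(K\psi-\psi+2\delta_0)+(K\delta_0-\delta_0)+(K+I)(\delta-\delta_0),
\]
and each term has norm $O(\epsilon^{3/2})$ by Lemmas \ref{lem:expand} and \ref{lem:spread}(i). The same lemmas give $\|T\psi-\psi F\|_2\le C\epsilon$ and
\[
\|T\delta\|_2\le C\|\delta_0\|_{H^1}+C\epsilon^{-1/2}\|\delta-\delta_0\|_2\le C\epsilon .
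\]
Finally, $\|\delta F\|_2\le(\int|\delta|^3/\psi)^{1/3}(\int F^6p)^{1/6}\le C\epsilon$. This proves \eqref{eq:claim}.

\smallskip\noindent\underline{Part (i).}
On $\{p>0\}$ we have $\psi(1-wKv)=\delta^2/\psi-\zeta v/\psi$. Now apply \eqref{eq:claim}.

\smallskip\noindent\underline{Part (ii).}
Let $\Lambda=C_2\epsilon^{-1/2}$, where $C_2\ge C_1$ is so large that $|F|\le\Lambda$ wherever $\Gamma=0$. Let $b$ and $\bar F$ be the truncations of $Tv/Kv$ and $F$ to $[-\Lambda,\Lambda]$. By Lemma \ref{lem:hardy},
\[
|Tv-bKv|=(|Tv|-\Lambda Kv)_+\le CK_{1/8}\Gamma+C\epsilon .
\]
The bound in $L^2(\nu)$ now follows from Lemma \ref{lem:spread}(i).

For the bound in $L^2(p)$, note first that $\psi|F-\bar F|\le C\Gamma$. Where $Kv\ge\psi/4$, we use that truncation is a contraction:
\[
\psi|b-\bar F|\le4|Tv-\bar FKv|\le4\big(|Tv-\psi F|+\psi|F-\bar F|+|\delta F|+\Lambda|\zeta|\big).
\]
Where $Kv<\psi/4$, we have $|\zeta|\ge\psi/4$, so $\psi|b-\bar F|\le8\Lambda|\zeta|$. By \eqref{eq:claim}, $\|\psi(b-F)\|_2\le C\vartheta_\epsilon$.

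\smallskip\noindent\underline{Part (iii).}
Here $\psi\in C^3$ is bounded below, so $\delta=\delta_0$ and $\|\delta\|_{C^1}\le C\epsilon$. The $L^\infty$ form of Lemma \ref{lem:expand} gives $\zeta=O(\epsilon^{3/2})$ and $Tv=\psi F+O(\epsilon)$ as above. The three claims follow from $w\psi=1+O(\epsilon)$ and the identity in part (i).
\end{proof}

\subsubsection{Proofs of Lemmas \ref{lem:energy} and \ref{lem:stable}}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
(i) The matrix $D_{\hat\eta}WD_{\hat\eta}$ is symmetric and non-negative with row sums at most $2$, so its operator norm is at most $2$. Let $B$ be a ball of radius $\sqrt\epsilon$ and put $u_i=\hat\eta_i1\{x_i\in B\}$. Since $W_{ij}\ge c/N$ for $x_i,x_j\in B$,
\[
\frac cN|u|^4\le u^TD_{\hat\eta}WD_{\hat\eta}u\le2|u|^2 .
\]
Thus $\hat\nu(B)=|u|^2/n\le C\epsilon^{d/2}$.

(ii) Put $\hat a_i=K\hat v(x_i)$, $a_i=Kv(x_i)$ and $w_i=w(x_i)$. Then $\hat\eta_i\hat a_i=s_i$, and so $\hat a_iw_i+a_i\hat\eta_i\ge2\sqrt{s_iw_ia_i}$. Therefore
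\[
\langle\hat v-v,\hat v-w\mu_n\rangle_K=\frac1n\sum_i(\hat a_i-a_i)(\hat\eta_i-w_i)
\le\frac1n\sum_i\big(\sqrt{s_i}-\sqrt{w_ia_i}\big)^2=:Z^2 .
\]
For $X=\|\hat v-v\|_K$ and $Y=\|w\mu_n-v\|_K$ this gives $X^2\le XY+Z^2$, hence $X\le Y+Z$. We conclude by using $|\sqrt t-1|\le|t-1|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
\underline{Step 1: the linearized equation.}
By \eqref{eq:sum}, $\sum_j\bar W_{ij}e^{R_{ij}}\le C$. Since $\bar W\succeq0$, the matrix $(I+\bar W)^{-1}$ has Euclidean operator norm at most one. We pass to the $\infty$-norm by the exponential weights of Combes and Thomas \cite{CT}.

Let $(I+\bar W)z=r$. Fix $i$, and put $\phi_j=e^{-\alpha R_{ij}}$ with $\alpha\in(0,1)$. Then
\[
(I+\bar W+E)(\phi\odot z)=\phi\odot r,\qquad E_{jk}=\bar W_{jk}(\phi_j/\phi_k-1).
\]
The triangle inequality and convexity give $|E_{jk}|\le\alpha\bar W_{jk}e^{R_{jk}}$. So we can fix $\alpha$ such that $E$ has operator norm at most $1/2$. By \eqref{eq:sum},
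\[
|\phi\odot z|\le2|\phi\odot r|\le C\sqrt N\|r\|_\infty,\qquad \sum_j\bar W_{ij}^2\phi_j^{-2}\le C/N .
\]
Cauchy--Schwarz gives $|(\bar Wz)_i|\le C\|r\|_\infty$, and hence $|z_i|\le C\|r\|_\infty$.

The symmetric matrix $A-\bar W$ has operator norm at most $c_0$ for both norms $\|\cdot\|_*$. Thus, for small $c_0$, the operator norms of $A$ and $(I+A)^{-1}$ are at most a constant $C_0$ that does not depend on $c_0$.

\smallskip\noindent\underline{Step 2: a small solution.}
Let $\one+\hat e$ be the vector of row sums produced by the given factor $\one+u$. A vector $\one+u'$ produces the same row sums exactly when
\[
u'=(I+A)^{-1}\big[\hat e-\bar e-u'\odot(\bar e+Au')\big].
\]
Let $t=4C_0c_0$, and take $c_0$ so small that $t\le1/2$ and $C_0(c_0+2C_0t)\le1/2$. The right side then maps the ball $\|u'\|_\infty\le t$ into itself and is a contraction there. Its fixed point satisfies $\|u'\|_*\le C_0\|\hat e-\bar e\|_*+\frac12\|u'\|_*$, which is the required bound for $u'$.

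\smallskip\noindent\underline{Step 3: uniqueness.}
Put $\eta=\one+u$, $\eta'=\one+u'$ and $l_i=\log(\eta_i/\eta_i')$. Equality of the row sums and symmetry give
\[
\sum_{i,j}A_{ij}(\eta_i\eta_j-\eta'_i\eta'_j)(l_i+l_j)=0 .
\]
Every term is non-negative, so $l_i+l_j=0$ for all $i\ne j$. As $n\ge3$, this forces $u=u'$.

\smallskip\noindent\underline{Step 4: the Laplacian.}
The $i$-th entries of $L(D_\eta AD_\eta)\rho_Xf$ and $L(A)\rho_Xf$ differ by at most $C\sqrt\epsilon\sum_jA_{ij}R_{ij}(|u_i|+|u_j|)$. The symmetric matrix $(A_{ij}R_{ij})$ has bounded row sums, so the difference has norm at most $C\sqrt\epsilon\|u\|_*$.
\end{proof}

\subsection{Proofs in Section \ref{sec:clean}}

\subsubsection{Proof of Theorem \ref{thm:clean}}

Take $v,w,b$ from Lemma \ref{lem:pop} and $s,\hat v,\hat\nu$ from Lemma \ref{lem:energy}. The measure $\hat\nu$ is spread. The random measures $w(x_i)\delta_{x_i}$ are i.i.d.\ with mean $v$, so
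\begin{equation}\label{eq:var}
\E\|w\mu_n-v\|_K^2\le\frac{(4\pi\epsilon)^{-d/2}}n\int_{\{p>0\}}\frac{v^2}{p}\,dV\le\frac CN .
\end{equation}
Let $X=\|\hat v-v\|_K$. Lemmas \ref{lem:energy}(ii) and \ref{lem:pop}(i) give
\begin{equation}\label{eq:X}
(\E X^2)^{1/2}\le C\big(N^{-1/2}+\eSK+\sqrt\epsilon\,\vartheta_\epsilon\big).
\end{equation}

Extend $f$ to a compactly supported $C^4$ function on $\R^{m_0}$. Taylor's formula gives, for every signed measure $\gamma$,
\[
|T\gamma|\le C\epsilon^{-1/2}\sum_{1\le|\alpha|\le3}|K^\alpha\gamma|+C\epsilon K_{1/8}|\gamma| .
\]
The samples are almost surely distinct, and the density of $\hat v$ with respect to $\hat\nu$ is $1/\hat\eta_i$ at $x_i$. This density has norm one in $L^2(\hat\nu)$. Also $\|v\|_2\le3/2$. Lemma \ref{lem:spread} therefore yields
\begin{equation}\label{eq:T}
\|T(\hat v-v)\|_{L^2(\hat\nu)}\le C\epsilon^{-1/2}X+C\epsilon,\qquad
\|K(\hat v-v)\|_{L^2(\hat\nu)}\le CX .
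\end{equation}

We have $-\epsilon^{-1}(\hat L\rho_Xf)_i=\hat\eta_iT\hat v(x_i)$ and $s_i=\hat\eta_iK\hat v(x_i)$. With all functions evaluated at $x_i$,
\[
\hat\eta_iT\hat v-\Delta_pf=\hat\eta_i\big[T(\hat v-v)-bK(\hat v-v)+(Tv-bKv)\big]+b(s_i-1)+(b-\Delta_pf).
\]
Note that $\|\hat\eta\odot\rho_X\chi\|_n=\|\chi\|_{L^2(\hat\nu)}$ for any function $\chi$. By \eqref{eq:T} and Lemma \ref{lem:pop}(ii),
\[
\Err_2\le C\epsilon^{-1/2}(X+\eSK)+C\vartheta_\epsilon+\|\rho_X(b-\Delta_pf)\|_n .
\]
The last term has second moment $\|b-\Delta_pf\|^2_{L^2(p)}\le C\vartheta_\epsilon^2$, and \eqref{eq:X} completes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm:necessary}}

Apply Lemma \ref{lem:energy} with $v=\psi$, and with $w=1/\psi$ on $\{p>0\}$. The bound \eqref{eq:var} still holds. Moreover $\|1-wK\psi\|_{L^2(p)}\le\|\psi-K\psi\|_2\to0$, because $K$ is uniformly bounded on $L^2$ and tends to the identity on $H^1$. Hence $X=\|\hat v-\psi\|_K\to0$ in probability.

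Fix a smooth tangent vector field $Y=(Y_1,\dots,Y_{m_0})$, and consider the symmetric kernel
\[
S(x,y)=K(x,y)\frac{(Y(y)-Y(x))\cdot(y-x)}{2\epsilon}.
\]
By the symmetry of $\hat W$,
\begin{equation}\label{eq:stein}
\frac1{n\epsilon}\sum_{i,l}Y_l(x_i)(\hat L\rho_X\iota_l)_i=\iint S\,d\hat v\,d\hat v .
\end{equation}
Taylor's formula gives $|S\gamma|\le C\sum_{|\alpha|=2}|K^\alpha\gamma|+C\sqrt\epsilon K_{1/8}|\gamma|$. Arguing as for \eqref{eq:T},
\[
\Big|\iint S\,d\hat v\,d\hat v-\int\psi\,S\psi\,dV\Big|
\le\|S(\hat v-\psi)\|_{L^2(\hat\nu)}+\|S(\hat v-\psi)\|_2\le C(X+\sqrt\epsilon).
\]
The operators $S$ are uniformly bounded on $L^2$. By \eqref{eq:normal}, $S\chi\to\chi\operatorname{div}Y$ uniformly for continuous $\chi$, and hence in $L^2$ for all $\chi\in L^2$. So \eqref{eq:stein} converges in probability to $\int p\operatorname{div}Y\,dV$.

Suppose the conclusion fails. Then, along a subsequence, the sum in the theorem is at most some $M^2$ with probability bounded away from zero. Cauchy--Schwarz in \eqref{eq:stein} and the law of large numbers give
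\[
\Big|\int p\operatorname{div}Y\,dV\Big|\le M\|Y\|_{L^2(p)}\quad\text{for all smooth }Y .
\]
By the Riesz theorem, $p$ has a weak gradient $\nabla p=pG$ with $G\in L^2(p)$. Then $|\nabla\sqrt{p+t}|^2\le p|G|^2/4$ for all $t>0$. Letting $t\downarrow0$ gives $\sqrt p\in H^1$, a contradiction. \qed

\subsubsection{Proof of Proposition \ref{prop:sup}}

We state the concentration estimate in a form that also covers noisy data. Let $\Omega_i$ denote all the variables attached to sample $i$, including $x_i$.

\begin{lemma}\label{lem:conc}
Assume {\rm(A2$^+$)} and \eqref{eq:regime}, and let the $\Omega_j$ be i.i.d. Fix $i$ and condition on $\Omega_i$. Suppose that $Z_j=Z(\Omega_i,\Omega_j)$ satisfies $\E[|Z_j|^q\mid\Omega_i,x_j]\le C_qe^{2qR_{ij}}$ for all $q\ge2$. Then $\sum_{j\ne i}W_{ij}Z_j$ has variance at most $C/N$. It is within $C\sqrt{\log n/N}$ of its mean with probability at least $1-Cn^{-11}$.
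\end{lemma}

\begin{proof}
Let $Y_j$ be the centered summands. Since $p\,dV$ is spread, $\sum_j\E|Y_j|^q\le C_qN^{1-q}$. The case $q=2$ is the variance bound. The Fuk--Nagaev inequality \cite[Corollary 1.8]{Nagaev} states that, for independent centered variables and $q\ge2$,
\[
\mathbb P\Big(\Big|\sum_jY_j\Big|\ge t\Big)\le C_qt^{-q}\sum_j\E|Y_j|^q+2\exp\Big(-\frac{c_qt^2}{\sum_j\E Y_j^2}\Big).
\]
Take $q=2+11(d+2)$, so that $N^{1-q/2}\le n^{-11}$, and $t=C\sqrt{\log n/N}$ with $C$ large.
\end{proof}

From now on $w_i=w(x_i)$, with $w$ as in Lemma \ref{lem:pop}(iii), and $\bar W_{ij}=w_iW_{ij}w_j$. Cover $\calM$ by $O(\epsilon^{-d/2})$ balls of radius $\sqrt\epsilon$. Chernoff's bound shows that $\mu_n$ is spread with probability at least $1-n^{-10}$.

Apply Lemma \ref{lem:conc} with $Z_j=w_iw_j$ and with $Z_j=w_iw_j(f(x_j)-f(x_i))/\sqrt\epsilon$. The two means are $1-1/n$ times $wKv(x_i)$ and $\sqrt\epsilon\,wTv(x_i)$. Also $\bar W_{ii}\le C/N$. Lemma \ref{lem:pop}(iii) and a union bound show that, with probability at least $1-n^{-9}$, $\mu_n$ is spread and
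\begin{equation}\label{eq:cleanres}
\epsilon^{-1/2}\|\bar W\one-\one\|_\infty+\big\|\epsilon^{-1}L(\bar W)\rho_Xf+\rho_X\Delta_pf\big\|_\infty
\le C\Big(\epsilon+\sqrt{\frac{\log n}{N\epsilon}}\Big).
\end{equation}
In particular $\|\bar W\one-\one\|_\infty\le c_0$. Lemma \ref{lem:stable} with $A=\bar W$ and $1+u_i=\hat\eta_i/w_i$ gives \eqref{eq:sup}. \qed

\subsection{Proofs in Section \ref{sec:noise}}

Given $g\in\R_+^n$, let $\bar\eta_i=w_ig_i/\rho_i$ and $A=D_{\bar\eta}W^yD_{\bar\eta}$. By \eqref{eq:factor},
\begin{equation}\label{eq:A}
A_{ii}=0,\qquad A_{ij}=\bar W_{ij}(1+H_{ij}),\quad H_{ij}=g_ig_je^{h_{ij}}-1\quad(i\ne j).
\end{equation}
The vector with entries $1+u_i=\hat\eta_i/\bar\eta_i$ is an $\eSK$-approximate scaling factor of $A$, and it produces the same matrix $\hat W$.

\subsubsection{Proof of Proposition \ref{prop:worst}}

Take $g=\one$, so that $|H_{ij}|\le\varepsilon_z/\epsilon$, and work on the event of \eqref{eq:cleanres}. In the notation of Lemma \ref{lem:stable}, $\|U\|_\infty\le C(\varepsilon_z/\epsilon+1/N)$. Replacing $\bar W$ by $A$ changes the left side of \eqref{eq:cleanres} by at most $C\epsilon^{-1/2}\|U\|_\infty$. Lemma \ref{lem:stable} now gives the claim. \qed

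\subsubsection{Proof of Theorem \ref{thm:noise}}

The mean of $e^{h_{ij}}$ differs from one by about $\kappa_2^2$, by an amount that depends on both noise levels. In the Gaussian case we remove this bias by solving a second scaling problem, on the space of noise levels.

\begin{lemma}\label{lem:level}
Let $Q_x$ be as in {\rm(A3)(b)}, and let $\lambda>0$ be less than a small absolute constant. There is a continuous function $g>0$ on $\calM\times[0,1]$ such that
\begin{equation}\label{eq:level}
g(x,\tau)\int e^{\lambda\tau\tau'}g(x,\tau')\,Q_x(d\tau')=1\quad\text{for all }x\text{ and }\tau .
\end{equation}
It satisfies $|\log g|\le C\lambda$ and $|\log g(x,\tau)-\log g(x',\tau)|\le C\lambda\ell|x-x'|$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of 1-Lipschitz functions $\varphi:[0,1]\to[-1,1]$, which is complete in the uniform norm. For a probability measure $Q$ on $[0,1]$ define
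\[
\Psi_Q\varphi(\tau)=-\log\left(1+\frac{\int(e^{\lambda\tau\tau'}-1)e^{\varphi(\tau')}Q(d\tau')}{\int e^\varphi\,dQ}\right).
\]
The function $e^{\lambda\tau\tau'}-1$ and its first derivatives are $O(\lambda)$. Hence $\Psi_Q\varphi(\tau)$ is $O(\lambda)$, and it is $O(\lambda)$-Lipschitz in $\tau$, in $\varphi$, and in $Q$ for the distance $\mathcal W_1$. So $\Psi_Q$ is a contraction of $\mathcal U$. Its fixed point $\varphi_Q$ is $O(\lambda)$ and is $O(\lambda)$-Lipschitz in $\tau$ and $Q$. Set
\[
g(x,\tau)=e^{\varphi_{Q_x}(\tau)}\Big(\int e^{\varphi_{Q_x}}\,dQ_x\Big)^{-1/2}.
\]
The fixed point equation is then \eqref{eq:level}, and the bounds on $g$ follow from those on $\varphi_Q$.
\end{proof}

In case (a) take $g_i=1$. In case (b) take $g_i=g(x_i,\tau_i)$ with $\lambda=\kappa_2^2/8$. Define $A$ and $H$ by \eqref{eq:A}.

\smallskip\noindent\underline{Step 1: typical samples.}
Let $\Pi$ be the orthogonal projection onto $\R^{m_0}$. In case (a) put $t_i=\sqrt m\,|\Pi\xi_i|/\sigma$. In case (b) put
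\[
t_i=\sqrt m\,\Big(|\Pi\xi_i|/\sigma+\big||\xi_i|^2/\sigma^2-\tau_i\big|\Big).
\]
In both cases $\E t_i^2\le C$. Call $\Omega_i$ \emph{typical} if $|\xi_i|\le C\sigma$ and $t_i\le C\sqrt{\log n}$.

The noise in (b) also satisfies the moment generating function bound in (a). By the usual net argument, its projection onto a fixed $l$-dimensional subspace has length greater than $C\sigma\sqrt{(l+t)/m}$ with probability at most $e^{-t}$. Condition \eqref{eq:small} gives $m\ge\log n$. Using $l=m_0$ and $l=m$, and the $\chi^2$ tail bound in case (b), we find that $\Omega_i$ is typical with probability at least $1-n^{-11}$. For typical $\Omega_i$,
\[
M_i:=\sqrt\epsilon\,\big(\kappa_1(1+t_i)+\ell\kappa_2^2\big)\le C\kappa .
\]

\smallskip\noindent\underline{Step 2: conditional moments of $H_{ij}$.}
Condition on a typical $\Omega_i$ and on $x_j$, and denote this expectation by $\E'$. Split $h_{ij}=h'+h''$, where
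\[
h'=-\frac{(x_i-x_j)\cdot\xi_i}{2\epsilon},\qquad h''=\frac{z\cdot\xi_j}{2\epsilon},\qquad z=\xi_i+x_i-x_j .
\]
The term $h'$ is fixed by the conditioning. Since $x_i-x_j\in\R^{m_0}$, we have $|h'|\le M_iR_{ij}$. Since $|z|\le C\sigma$, the term $h''$ is centered and sub-Gaussian with variance proxy $C\kappa_2^2$. Using $|e^t-1|\le|t|e^{|t|}$ and the smallness of $\kappa$, we obtain
\begin{equation}\label{eq:Hq}
(\E'|H_{ij}|^q)^{1/q}\le C_q\,\kappa\,e^{R_{ij}}\qquad(q\ge1).
\end{equation}
The mean of $H_{ij}$ obeys the better bound
\begin{equation}\label{eq:Hmean}
|\E'H_{ij}|\le CM_ie^{R_{ij}} .
\end{equation}
As $M_i\le C\kappa$ is small, it suffices to prove that $|\log\E'(1+H_{ij})|\le CM_i(1+R_{ij})$.

In case (a), $1\le\E'e^{h''}\le e^{C\kappa_2^2}$ and $\kappa_2^2\le M_i$, so this holds. In case (b), integrating over the Gaussian vector $\xi_j$ gives
\[
\E'(1+H_{ij})=e^{h'}g(x_i,\tau_i)\int e^{\lambda\tau'|z|^2/\sigma^2}g(x_j,\tau')\,Q_{x_j}(d\tau').
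\]
Since $m^{-1/2}\le\kappa_1\epsilon$ and $\lambda/\sigma\le\kappa_1$,
\[
\lambda\big||z|^2/\sigma^2-\tau_i\big|\le\lambda\Big(\frac{t_i}{\sqrt m}+\frac{C\sqrt\epsilon R_{ij}}{\sigma}\Big)\le CM_i(1+R_{ij}).
\]
So, up to an error of this size in the logarithm, we may drop $h'$ and replace $|z|^2/\sigma^2$ by $\tau_i$. By \eqref{eq:level}, what remains is $g(x_i,\tau_i)/g(x_j,\tau_i)$. Its logarithm is at most $C\lambda\ell\sqrt\epsilon R_{ij}\le CM_iR_{ij}$ in absolute value. This proves \eqref{eq:Hmean}.

\smallskip\noindent\underline{Step 3: the row sums.}
Given a typical $\Omega_i$, \eqref{eq:Hq} allows us to apply Lemma \ref{lem:conc} to the three sums
\[
\sum_{j\ne i}A_{ij},\qquad \sum_{j\ne i}A_{ij}\frac{f(x_j)-f(x_i)}{\sqrt\epsilon},\qquad \sum_{j\ne i}\bar W_{ij}|H_{ij}|e^{R_{ij}} .
\]
By \eqref{eq:Hmean} and Lemma \ref{lem:pop}(iii), the first two conditional means are $1$ and $\sqrt\epsilon\,\Delta_pf(x_i)$, each up to $O(\epsilon^{3/2}+M_i+1/n)$. By \eqref{eq:Hq}, the third is $O(\kappa)$.

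Let $V_i$ be the sum of the absolute deviations of the three sums from their conditional means, with $V_i=0$ if $\Omega_i$ is not typical. Then $\E V_i^2\le C/N$. Let $\mathcal G$ be the event that $\mu_n$ is spread, all $\Omega_i$ are typical, and $\|V\|_\infty\le C\sqrt{\log n/N}$. A union bound gives $\mathbb P(\mathcal G)\ge1-n^{-9}$.

\smallskip\noindent\underline{Step 4: conclusion.}
On $\mathcal G$, both $\|U\|_\infty$ and $\|\bar e\|_\infty$ are at most $C(\kappa+\epsilon^{3/2}+\sqrt{\log n/N})\le c_0$. Lemma \ref{lem:stable} and Step 3 then give, for both norms,
\[
\big\|\epsilon^{-1}\hat L\rho_Xf+\rho_X\Delta_pf\big\|_*\le C\epsilon^{-1/2}\big(\epsilon^{3/2}+n^{-1}+\eSK+\|M\|_*+\|V\|_*\big).
\]
The bound on $\Err_\infty$ follows from $t_i\le C\sqrt{\log n}$. The bound on $\E[\Err_2^2\,1_{\mathcal G}]$ follows from $\E t_i^2\le C$ and $\E V_i^2\le C/N$. Outside $\mathcal G$, the row sums of $\hat W$ are still at most $2$, so $\Err_2\le C/\epsilon$. This adds at most $C\epsilon^{-2}n^{-9}\le C\epsilon^2$ to the second moment. \qed

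\subsection{Proof of Theorem \ref{thm:lower}}

Here $\Delta_pf=-f$. Write $\theta_j$ for the first angle of $x_j$.

\subsubsection{Part (i)}

By rotation invariance, $\cos\theta$ and $\sin\theta$ have the same mean squared error. Hence $\E\,\Err_2^2=\frac12\E\|\mathcal E\|_n^2$ for the complex vector
\[
\mathcal E_i=1+\epsilon^{-1}\sum_j\hat W_{ij}\big(e^{\mathrm i(\theta_j-\theta_i)}-1\big).
\]
Let $\mu$ be the uniform probability measure. The function $K\mu$ is constant. In this proof we take $w=(K\mu)^{-1/2}$ and $P=w^2K$, so that $P\mu=1$. Put $\beta=\sqrt{\log n/N}$ and $t=(\log n)^{-2}$, and note that $\beta\le t$. Partition the torus into congruent cubes $Q$ with side comparable to $t\sqrt\epsilon$. With probability at least $1-Cn^{-9}$, the measure $\mu_n$ is spread and the following hold.
\begin{itemize}
\item We have $\hat\eta_i=w(1+u_i)$ with $\|u\|_\infty\le C\beta$, by Lemmas \ref{lem:conc} and \ref{lem:stable}.
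\item The function $Z=P(\mu_n-\mu)$ satisfies $\epsilon^{l/2}\|\nabla^lZ\|_\infty\le C\beta$ for $l\le2$, by Bernstein's inequality on a polynomially fine net.
\item Every cube has $\mu_n(Q)=(1+O(t))\mu(Q)$, by Chernoff's bound and $N\ge n^{2/(d+2)}$.
\end{itemize}
The last property implies that, for every $C^1$ function $\varphi$,
\begin{equation}\label{eq:cells}
\Big|\int\varphi\,d(\mu_n-\mu)\Big|\le Ct\sum_Q\mu(Q)\sup_Q\big(|\varphi|+\sqrt\epsilon|\nabla\varphi|\big).
\end{equation}

\smallskip\noindent\underline{The variance term.}
Let $h=Z+P(u\mu_n)$ and $\partial=\sqrt\epsilon\,\partial/\partial\theta$. Then $\epsilon^{l/2}\|\nabla^lh\|_\infty\le C\beta$ for $l\le2$. Exact scaling means $(1+u_i)(1+h(x_i))=1$, so $u_i=-h(x_i)+O(\beta^2)$. Differentiating the kernel gives
\begin{equation}\label{eq:imag}
\operatorname{Im}\mathcal E_i=2\epsilon^{-1/2}(1+u_i)\,\partial h(x_i).
\end{equation}
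Apply \eqref{eq:cells} with $\varphi(y)=\partial_xP(x,y)h(y)$, and use that $\partial$ commutes with convolution. This yields
\[
\partial h+P\big((\partial h)\mu\big)=\partial Z+O(t\beta).
\]
The left side has norm at most $2\|\partial h\|_{L^2(\mu)}$ in $L^2(\mu)$. Applying \eqref{eq:cells} again with $\varphi=(\partial h)^2$, we get
\[
\|\partial h\|^2_{L^2(\mu_n)}\ge\tfrac18\|\partial Z\|^2_{L^2(\mu)}-Ct\beta^2 .
\]
Now $t\beta^2=1/(N\log n)$, whereas
\[
\E\|\partial Z\|^2_{L^2(\mu)}=\frac1n\iint(\partial_xP)^2\,d\mu\,d\mu\ge\frac cN .
\]
The exceptional event contributes negligibly to this expectation, since $|\partial Z|\le C\epsilon^{-d/2}\le Cn$. By \eqref{eq:imag}, $\E\,\Err_2^2\ge c/(N\epsilon)$.

\smallskip\noindent\underline{The bias term.}
We may assume $N\ge\epsilon^{-3}$, since otherwise the variance term is the larger one. Then $\beta=o(\epsilon)$, because $\log n\le C\log N$. By Lemma \ref{lem:conc} and $\|u\|_\infty\le C\beta$, with probability at least $1-Cn^{-9}$ we have for all $i$
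\[
\operatorname{Re}\mathcal E_i=1-\frac{\int_{-\pi}^{\pi}(1-\cos\theta)e^{\cos\theta/(2\epsilon)}d\theta}{\epsilon\int_{-\pi}^{\pi}e^{\cos\theta/(2\epsilon)}d\theta}+O(\beta)
=-\frac\epsilon2+O(\epsilon^2+\beta).
\]
The last step uses the Bessel function expansion $I_1(r)/I_0(r)=1-\frac1{2r}-\frac1{8r^2}+O(r^{-3})$ at $r=1/(2\epsilon)$. Hence $\E\,\Err_2^2\ge c\epsilon^2$. \qed

\subsubsection{Part (ii)}

Condition on $y_1,\dots,y_n$. Then $\hat W$ is fixed and the $x_j$ are independent. Since $\hat W_{ii}=0$, the $i$-th entry of the error vector is
\[
(s_i/\epsilon-1)f(x_i)-\epsilon^{-1}\sum_{j\ne i}\hat W_{ij}f(x_j),
\]
where $s_i\ge1/2$ is the row sum. Its conditional variance is at least $(4\epsilon)^{-2}\operatorname{Var}(\cos\theta_i\mid y_i)$.

Let $\zeta\in\mathbb C$ be formed from the first two coordinates of $y_i$. The conditional density of $\theta_i$ is proportional to $\exp(m|\zeta|\cos(\theta_i-\arg\zeta)/\sigma^2)$. So $\E[e^{\mathrm i\theta_i}\mid y_i]$ is a real multiple of $\zeta$. By rotation invariance,
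\[
\E\operatorname{Var}(\cos\theta_i\mid y_i)=\tfrac12\E\big|e^{\mathrm i\theta_i}-\E[e^{\mathrm i\theta_i}\mid y_i]\big|^2
\ge\tfrac12\E\sin^2(\theta_i-\arg\zeta).
\]
Let $r=\sigma/\sqrt m\le1$, and let $G_1,G_2$ be independent standard normal variables. Then
\[
\E\sin^2(\theta_i-\arg\zeta)=\E\frac{r^2G_2^2}{(1+rG_1)^2+r^2G_2^2}\ge r^2\,\E\frac{G_2^2}{(1+|G_1|)^2+G_2^2}.
\]
Therefore $\E\,\Err_2^2\ge c\,\sigma^2/(m\epsilon^2)=c\,\kappa_1^2$. \qed

\end{document}
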